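# How many samples does linear regression need when the covariates are arbitrary?

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of least squares is well understood for covariates that are Gaussian or satisfy moment conditions. For arbitrary covariates, the known high-probability bounds carry an extra logarithmic factor and leave open whether least squares is optimal. We determine the sample complexity exactly. Consider the $d$-dimensional linear model with Gaussian noise and a bounded loss, such as the Welsch or Geman–McClure loss at or above the noise scale. The minimax probability that the test error exceeds $t$ is $\mathbb P\{\mathrm{Bin}(n,t)<d\}$ for all $n$, $d$ and $t$, and every least squares solution attains it. The proof rests on an exact law: with two independent responses, the Welsch test error of least squares is $\mathrm{Beta}(d,n-d+1)$ for every covariate distribution that charges no hyperplane. This law also gives a sharp uniform inequality for linear functions, and logarithm-free bounds for truncated least squares under sub-Gaussian noise. The method extends to kernel ridge regression.

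## 1 Introduction

Least squares is the basic example of empirical risk minimization (ERM), and the first question about it is how many samples it needs to predict well. For Gaussian covariates, the distribution of its test error is known in closed form [6]. Under bounded leverage, moment equivalence or small-ball conditions, the test error is of order $d/n$ with high probability [15, 16, 20].

These conditions are hard to verify for the features used in machine learning, and their constants can grow with the dimension even for histogram and wavelet bases [21]. One would prefer the guarantee of the PAC model: error at most $t$ with probability $1-\delta$, for *every* covariate distribution. In classification, the optimal sample size has order $(d+\log(1/\delta))/t$ [13]. However, ERM can need an additional logarithmic factor [3], and a learner that is optimal in expectation can be far from optimal in probability [1].

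The picture for regression is less complete. Györfi et al. [12, Theorem 11.3] bound the expected risk of truncated least squares, for arbitrary covariates, with an estimation term of order $d\log n/n$. Mourtada, Vaškevičius and Zhivotovskiy [19] remove the logarithm in expectation. In high probability they obtain $(d\log(n/d)+\log(1/\delta))/n$, using an estimator based on median-of-means tournaments that also handles misspecification and heavy tails. Exact minimax results are available for a fixed covariate distribution [11, 18], but they depend on the law of the sample covariance matrix and are infinite in the worst case. To our knowledge, neither the optimal failure probability nor the optimality of least squares was known in the distribution-free setting, even with Gaussian noise.

We settle both questions for the Gaussian linear model: *least squares is exactly minimax at every confidence level*. Our contributions are:

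1. we find a bounded test error of least squares whose finite-sample law does not depend on the covariate distribution (Lemma 2);
2. we show that the minimax failure probability is a binomial tail, attained by every least squares solution (Theorem 1);
3. we prove sharp and dimension-free uniform inequalities that cover sub-Gaussian noise, misspecified models and ridge regression (Section 3.1).

## 2 Problem setup

### 2.1 Data generating process

The training samples $(x_i,y_i)$, $i\in[n]$, are independent and distributed as

$$
x\sim P_X,\qquad y=\beta^\top x+\varepsilon,\qquad \varepsilon\sim N(0,\tau^2)\text{ independent of }x. \tag{1}
$$

Here $\beta\in\mathbb R^d$ is unknown, $\tau>0$, and $P_X$ is any distribution on $\mathbb R^d$. It need not have finite moments. We call $P_X$ *non-degenerate* if every hyperplane through the origin has probability zero.

### 2.2 Losses and risks

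A *loss* is a measurable function $\ell:\mathbb R\to[0,1]$ with $\ell(z)\to1$ as $|z|\to\infty$. The risk of a predictor $f$ is

$$
R_\ell(f)=\mathbb E_{x\sim P_X}\,\ell\big(\{f(x)-\beta^\top x\}/\tau\big).
$$

Our reference is the Welsch loss $\ell_0(z)=1-e^{-z^2/2}$. Let $\kappa\ge1$ be the smallest constant with $\ell\le\kappa\ell_0$, which we assume is finite.

- For $b^2\ge2$, the Welsch loss $1-e^{-z^2/b^2}$ and the Geman–McClure loss $z^2/(b^2+z^2)$ have $\kappa=1$.
- The truncated square $\min(1,z^2/b^2)$ and the tolerance loss $\mathbf 1\{|z|>b\}$ have $\kappa=(1-e^{-b^2/2})^{-1}$. This is less than $1.012$ for $b\ge3$.

Some truncation is necessary. As we show after Theorem 1, the squared loss admits no distribution-free guarantee.

### 2.3 Fitting the model

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $S=X^\top X$, and let $V$ be the span of $x_1,\dots,x_n$. A *least squares solution* is any measurable choice of $\hat\beta$ with $S\hat\beta=X^\top y$. We write $\hat f_{\rm LS}(x)=\hat\beta^\top x$. All solutions agree on $V$:

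$$
\hat f_{\rm LS}(x)-\beta^\top x=x^\top S^\dagger X^\top\varepsilon\qquad(x\in V), \tag{2}
$$

where $\varepsilon$ now denotes the vector of training errors and $S^\dagger$ is the Moore–Penrose inverse.

We compare least squares with all estimators, including nonlinear and randomized ones. The minimax failure probability is

$$
\delta^\star(n,d,t)=\inf_{\hat f}\ \sup_{P_X,\beta}\ \mathbb P\{R_\ell(\hat f)>t\}.
$$

## 3 Sample complexity of least squares

| Notation | Description |
|---|---|
| $S_m$ | $\sum_{i\le m}x_ix_i^\top$, for an i.i.d. sequence from $P_X$ |
| $r_m$ | Rank of $S_m$ |
| $D_m$ | Product of the nonzero eigenvalues of $S_m$ (one if $S_m=0$) |
| $\Psi(t)$ | $\mathbb P\{\mathrm{Bin}(n,t)<d\}$ |
| $B$ | A $\mathrm{Beta}(d,n-d+1)$ variable, for $n\ge d$ |

The variable $B$ has the law of the $d$-th smallest of $n$ uniform variables, so $\mathbb P(B>t)=\Psi(t)$.

We study the risk through its moments. The $k$-th moment involves two groups of covariates with the same distribution: $n$ training points and $k$ test points. The first lemma computes the share of the training group in the determinant of the pooled sample.

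**Lemma 1.** *For every $P_X$, $k\ge0$ and $0\le r\le\min(n,d)$,*

$$
\mathbb E\Big[\mathbf 1\{r_n=r_{n+k}=r\}\frac{D_n}{D_{n+k}}\Big]=\mathbb P(r_{n+k}=r)\,\frac{\binom nr}{\binom{n+k}r}.
$$

**A second response.** Integrating out the noise produces the square root of the ratio in Lemma 1. To obtain the ratio itself, we add an independent copy $\varepsilon'$ of the noise vector. It is used only in the analysis. Define

$$
W=\tau^{-1}S^\dagger X^\top[\varepsilon,\varepsilon']\in\mathbb R^{d\times2},\qquad
L=1-\mathbb E_x\big[\mathbf 1\{x\in V\}\,e^{-\|W^\top x\|^2/2}\big].
$$

Thus $L$ is the Welsch risk of least squares with two responses, with the maximal loss charged outside $V$. By (2), every least squares solution satisfies

$$
R_\ell(\hat f_{\rm LS})\le\kappa L. \tag{3}
$$

**Lemma 2 (Exact law).** *Let $n\ge d$. If $P_X$ is non-degenerate, then $L\sim\mathrm{Beta}(d,n-d+1)$. For arbitrary $P_X$, there is a coupling under which $L\le B$ almost surely.*

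**Two examples.** Take $d=1$. If $x=\pm1$, then $n\|W\|^2/2$ is a standard exponential variable, so $1-L\sim\mathrm{Beta}(n,1)$. If $x$ is standard normal and $n=1$, then $1-L=(1+\|W\|^2)^{-1/2}$. This is the absolute value of one coordinate of a uniform point on the two-dimensional sphere, and it is uniform on $[0,1]$ by Archimedes' theorem.

Next we show that a single response is already as hard in the worst case.

**Lemma 3 (Least favorable covariates).** *Let $P_T$ be the law of $e^{-Tu}g$, where $u$ is uniform on $[0,1]$ and $g$ is independent and uniform on the unit sphere. For all $n,d\ge1$, every loss and every $t\in(0,1)$, under $P_X=P_T$,*

$$
\liminf_{T\to\infty}\ \inf_{\hat f}\ \sup_\beta\ \mathbb P\{R_\ell(\hat f)>t\}\ge\Psi(t).
$$

The estimator in Lemma 3 may know both $P_T$ and $\tau$. Combining the lemmas gives the main result.

**Theorem 1.** *In model (1), for all $n,d\ge1$ and $t\in(0,1)$, every least squares solution satisfies*

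$$
\Psi(t)\ \le\ \delta^\star(n,d,t)\ \le\ \sup_{P_X,\beta}\mathbb P\{R_\ell(\hat f_{\rm LS})>t\}\ \le\ \Psi(t/\kappa).
$$

*In particular, if $\kappa=1$, then least squares is minimax for all $t$ simultaneously, and*

$$
\delta^\star(n,d,t)=\sum_{j=0}^{d-1}\binom nj t^j(1-t)^{n-j}.
$$

The lemmas and the theorem are proved in Appendix A.

**The sample complexity.** For $\kappa=1$, the number of samples needed for accuracy $t$ and confidence $1-\delta$ is exactly the smallest $n$ with $\Psi(t)\le\delta$. As $t\to0$, the Poisson limit shows that this number is asymptotic to $\chi^2_{2d,1-\delta}/(2t)$, where the numerator is a chi-square quantile. The dimension is not multiplied by $\log(1/t)$.

The theorem also explains why we use a bounded loss. Since $z^2\ge b^2\min(1,z^2/b^2)$, the minimax failure probability under squared loss is at least $\Psi(t/b^2)$ for all large $b$. It therefore equals one.

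**Other covariate distributions.** The distributions $P_T$ are extreme, but no non-degenerate distribution is much easier.

**Proposition 1.** *Let $n\ge d$, $0<t<1/4$, and let $P_X$ be non-degenerate. Every estimator, even one that knows $P_X$, satisfies $\sup_\beta\mathbb P\{R_{\ell_0}(\hat f)>t\}\ge\Psi(4t)/4$.*

**The double descent peak.** Given $X$, the mean squared prediction error of least squares is $\tau^2\mathscr V$, where $\mathscr V=\mathbb E_x[x^\top S^{-1}x]$. It is known that $\mathbb E\mathscr V\ge d/(n-d+1)$ [14, 18]. The exact law shows that this peak also appears on typical samples.

**Proposition 2.** *Let $n\ge d$, $t\in(0,1)$, and let $P_X$ be non-degenerate. Then*

$$
\mathbb P\Big\{\mathscr V\le\frac t{1-t}\Big\}\le e\,\mathbb P\{\mathrm{Bin}(n,t)\ge d\}.
$$

Both propositions are proved in Appendix B.

### 3.1 Other noise distributions and ridge regression

Lemma 2 implies a statement about the covariates alone, which we can then apply to other models. Define

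$$
G(\theta)=\mathbb E_x\frac{\langle\theta,x\rangle^2}{1+\langle\theta,x\rangle^2}.
$$

**Theorem 2.** *For $n\ge d$ and $s\ge0$,*

$$
\sup_{P_X}\ \mathbb E\exp\sup_{\theta\in\mathbb R^d}\Big\{sG(\theta)-\sum_{i=1}^n\langle\theta,x_i\rangle^2\Big\}=\mathbb E e^{sB}.
$$

*Consequently, for any $n$, $d$, $P_X$ and $\alpha,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\alpha nG(\theta)\le\sum_{i=1}^n\langle\theta,x_i\rangle^2+d\log\frac1{1-\alpha}+\log\frac1\delta\qquad\text{for all }\theta. \tag{4}
$$

For overparameterized models, the empirical degrees of freedom replace the dimension.

**Theorem 3.** *Let $P_X$ be any distribution on a separable Hilbert space. Let $\lambda>0$ and $\mathrm{df}=\operatorname{Tr}\{S(S+\lambda I)^{-1}\}$. Then*

$$
\mathbb E\exp\sup_\theta\Big\{\lfloor n/2\rfloor G(\theta)-\sum_{i=1}^n\langle\theta,x_i\rangle^2-\lambda\|\theta\|^2-4\,\mathrm{df}\Big\}\le3.
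$$

Write $[f]_M$ for $f$ clipped to $[-M,M]$.

**Corollary 1.** *Let the samples be i.i.d. with $y=f_*(x)+\varepsilon$, where $\mathbb E[e^{a\varepsilon}\mid x]\le e^{a^2\tau^2/2}$ for all real $a$. Let $P_X$ be arbitrary and put $\Lambda=\log(2/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $f_*$ is linear and $\ell(z)=z^2/(b^2+z^2)$, then*

$$
R_\ell(\hat f_{\rm LS})\le\frac{d+\sqrt{2d\rho}+\rho}{n},\qquad \rho=\Lambda+\frac{2d+4\Lambda}{b^2}.
$$

*(b) If $|f_*|\le M$ and $A_n=\min_a\frac1n\sum_i\{a^\top x_i-f_*(x_i)\}^2$, then*

$$
\mathbb E_x\{[\hat f_{\rm LS}]_M(x)-f_*(x)\}^2\le4A_n+\frac{16(M^2+\tau^2)(d+1+\Lambda)}n.
$$

*(c) In the setting of Theorem 3, suppose $f_*=\langle\beta,\cdot\rangle$ and $|f_*(x)|\le M$ almost surely. Let $\hat f_\lambda=\langle(S+\lambda I)^{-1}X^\top y,\cdot\rangle$. Then, for an absolute constant $C$,*

$$
\mathbb E_x\{[\hat f_\lambda]_M(x)-f_*(x)\}^2\le C\,\frac{\lambda\|\beta\|^2+(M^2+\tau^2)(\mathrm{df}+\Lambda)}n.
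$$

Part (b) is a high-probability version of [12, Theorem 11.3] without the logarithm. The term $A_n$ vanishes for a well-specified model, and its mean is at most the $L_2$ approximation error. The proofs are in Appendix C.

## 4 Related work

**Random design regression.** The closest results are the distribution-free bounds of [12, 19]. High-probability bounds obtained from online learning [22] also contain logarithmic factors. Mourtada [18] and El Hanchi et al. [11] show that least squares is minimax for a fixed covariate distribution, in expectation and in quantile respectively. Standard analyses of ridge regression [9, 15] assume bounded features or leverage and restrict how small $\lambda$ can be. Corollary 1(c) needs neither condition, but it applies to the clipped predictor.

**Exchangeability and determinants.** Mourtada [18] uses the fact that a leverage score has mean $d/(n+1)$, which is the full-rank case $k=1$ of Lemma 1. Maity et al. [17] compute the contribution of one group of samples to a symmetric sum by counting exchangeable terms indexed by samples and pairs of samples. Lemma 1 uses the same counting for the subsets in the Cauchy–Binet expansion. The normalized terms of that expansion are the volume sampling probabilities [10].

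**Beta laws in learning.** Campi and Garatti [7] prove that the violation probability of a fully supported random convex program has the same Beta law. We use their method of identifying a law from its moments. Appendix C also uses their comparison of different sample sizes [8]. Their solutions, like stable compression schemes [5], are determined by a few samples, whereas least squares depends on all of them. The Gaussian shift in the proof of Theorem 2 is the PAC-Bayesian device used in [2, 18, 20].

## 5 Summary and discussion

We determined the distribution-free sample complexity of the Gaussian linear model and showed that least squares attains it. The answer is exact when $\kappa=1$. For other bounded losses it is exact up to the factor $\kappa$ in the accuracy.

**What about agnostic regression?** Corollary 1(b) has a constant larger than one in front of the approximation error. Truncated least squares does not satisfy a high-probability bound with constant one on the population approximation error [19]. We make no claim about that problem or about heavy-tailed noise.

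**Role of the assumptions.** The exact upper bound uses Gaussian noise of constant variance. Corollary 1 retains the rate under conditionally sub-Gaussian noise. The lower bounds leave $\beta$ unrestricted, and prior information about $\beta$ can reduce the sample complexity.

**Use in practice.** Theorem 1 allows a sample size to be chosen before any covariates are seen. For $d=10$ and $\kappa=1$, about 1570 samples give risk at most $0.01$ with probability $0.95$, and no method can guarantee this with appreciably fewer.

## Appendix A. Proof of Theorem 1

The proof has three parts.

1. We compute the expected determinant ratio by exchangeability (A.1).
2. We identify the law of $L$ from its moments (A.2).
3. We prove a matching Bayesian lower bound (A.3).

In Appendices A and B we rescale $y$ and $\beta$ so that $\tau=1$.

### A.1 Proof of Lemma 1

For an index set $I$, let $q_I=\det(x_i^\top x_j)_{i,j\in I}$, with $q_\emptyset=1$. By Cauchy–Binet, the sum of $q_I$ over the $r$-subsets of $[m]$ is the $r$-th elementary symmetric polynomial of the eigenvalues of $S_m$. It equals $D_m$ if $r_m=r$, and zero if $r_m<r$. Hence

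$$
\mathbf 1\{r_n=r_{n+k}=r\}\frac{D_n}{D_{n+k}}=\sum_{I\subseteq[n],\,|I|=r}Q_I,\qquad
Q_I=\mathbf 1\{r_{n+k}=r\}\frac{q_I}{D_{n+k}}.
$$

By exchangeability, $\mathbb EQ_I$ is the same for all $r$-subsets $I$ of $[n+k]$. The sum of $Q_I$ over all these subsets is $\mathbf 1\{r_{n+k}=r\}$. Thus $\mathbb EQ_I=\mathbb P(r_{n+k}=r)/\binom{n+k}r$. Exactly $\binom nr$ of the subsets lie in $[n]$. ∎

### A.2 Proof of Lemma 2

Put $Z=1-L$. With independent test points $x_{n+1},\dots,x_{n+k}$,

$$
Z^k=\mathbb E\Big[\prod_{j=1}^k\mathbf 1\{x_{n+j}\in V\}\,e^{-\|W^\top x_{n+j}\|^2/2}\ \Big|\ X,\varepsilon,\varepsilon'\Big].
$$

The product of the indicators is $\mathbf 1\{r_{n+k}=r_n\}$. Condition on all $n+k$ covariates, suppose that this event holds, and let $X'$ have the test points as rows. The two columns of $X'W$ are independent $N(0,K)$ vectors, where $K=X'S^\dagger X'^\top$. Each contributes the Gaussian integral $\det(I+K)^{-1/2}$. The matrix determinant lemma, applied in an orthonormal basis of $V$, gives $\det(I+K)=D_{n+k}/D_n$.

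Write $(a)_r=a(a-1)\cdots(a-r+1)$. Lemma 1 now gives

$$
\mathbb E[Z^k\mathbf 1\{r_n=r\}]=\mathbb P(r_{n+k}=r)\,\frac{(n)_r}{(n+k)_r},\qquad0\le r\le d.
$$

To account for a deficient rank, introduce a variable $U$ that is conditionally independent of everything else given $r_n$. If $r_n=d$, set $U=1$. If $r_n=r<d$, let $U\sim\mathrm{Beta}(n-d+1,d-r)$. In both cases,

$$
\mathbb E[U^k\mid r_n=r]=\frac{(n-r)_{d-r}}{(n+k-r)_{d-r}}.
$$

Since $(a)_r(a-r)_{d-r}=(a)_d$, multiplying the last two displays and summing over $r$ yields

$$
\mathbb E(ZU)^k=\frac{(n)_d}{(n+k)_d}\qquad\text{for all }k\ge0.
$$

These are the moments of $\mathrm{Beta}(n-d+1,d)$, and a law on $[0,1]$ is determined by its moments. Therefore $B=1-ZU$ is $\mathrm{Beta}(d,n-d+1)$, and $L\le B$.

If $P_X$ is non-degenerate, each of $x_1,\dots,x_d$ almost surely lies outside the span of its predecessors. Then $r_n=d$, so $U=1$ and $L=B$. ∎

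### A.3 Proof of Lemma 3

Write $x_i=e^{-Tu_i}g_i$, and let $x=e^{-Tu}g$ be the test point. Let $B$ be the $d$-th smallest of $u_1,\dots,u_n$, with $B=1$ if $n<d$. In either case, $\mathbb P(B>t)=\Psi(t)$ for $0<t<1$.

At most $d-1$ indices satisfy $u_i<B$. Choose a unit vector $v$ orthogonal to the corresponding $g_i$, as a measurable function of $(u_i,g_i)_{i\le n}$. With $\lambda=e^{-2T}$,

$$
v^\top(S+\lambda I)v\le(n+1)e^{-2TB}.
$$

Give $\beta$ the prior $N(0,\lambda^{-1}I)$. Condition on the training data, the test point and any randomness of the estimator. Then $\beta^\top x$ is normal with variance $\sigma^2=x^\top(S+\lambda I)^{-1}x$. By Cauchy–Schwarz,

$$
\sigma^2\ge\frac{(v^\top x)^2}{v^\top(S+\lambda I)v}\ge\frac{(v^\top g)^2\,e^{2T(B-u)}}{n+1}.
$$

Since $v^\top g\ne0$ almost surely, $\sigma\to\infty$ on $\{u<B\}$ as $T\to\infty$.

Fix $\eta\in(0,1-t)$, and choose $c$ so that $\ell\ge1-\eta^2$ outside $[-c,c]$. A normal variable with variance $\sigma^2$ falls in an interval of length $2c$ with probability at most $\min(1,c/\sigma)$. Define

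$$
\Delta=\mathbb E_x\big[\mathbf 1\{u<B\}\{1-\ell(\hat f(x)-\beta^\top x)\}\big].
$$

Then $R_\ell(\hat f)\ge B-\Delta$, and

$$
\mathbb E\Delta\le\eta^2+\mathbb E[\mathbf 1\{u<B\}\min(1,c/\sigma)].
$$

The last term does not depend on $\hat f$ and tends to zero by dominated convergence. For large $T$, we thus have $\mathbb E\Delta\le2\eta^2$ for every estimator. Markov's inequality gives, under the prior,

$$
\mathbb P\{R_\ell(\hat f)>t\}\ge\mathbb P(B>t+\eta)-\mathbb P(\Delta>\eta)\ge\Psi(t+\eta)-2\eta.
$$

The supremum over $\beta$ is at least this average. Letting $\eta\to0$ finishes the proof. ∎

### A.4 Final form of the bound

Lemma 3 gives $\delta^\star\ge\Psi(t)$. For $n\ge d$, inequality (3) and Lemma 2 give

$$
\mathbb P\{R_\ell(\hat f_{\rm LS})>t\}\le\mathbb P(B>t/\kappa)=\Psi(t/\kappa).
$$

For $n<d$ the upper bound equals one. This proves Theorem 1. ∎

## Appendix B. Lower bounds for a fixed covariate distribution

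### B.1 Proof of Proposition 1

Let $L_0(w)=\mathbb E_x\ell_0(w^\top x)$, which is continuous in $w$. For real $a,a'$,

$$
\ell_0(a)+\ell_0(a')\ge1-e^{-(a^2+a'^2)/2}\ge\ell_0\big((a-a')/\sqrt2\big). \tag{5}
$$

Draw $\beta$ from $N(0,\lambda^{-1}I)$, and let $\beta'$ be a conditionally independent draw from the posterior. The pairs $(\hat f,\beta)$ and $(\hat f,\beta')$ have the same law. By (5), the risks of $\hat f$ relative to $\beta$ and $\beta'$ sum to at least $L_0(w_\lambda)$, where $w_\lambda=(\beta-\beta')/\sqrt2$. Hence

$$
2\sup_\beta\mathbb P\{R_{\ell_0}(\hat f)>t\}\ge\mathbb P\{L_0(w_\lambda)>2t\}.
$$

Let $w_1,w_2$ be the columns of $W$. Given $X$, we have $w_\lambda\sim N(0,(S+\lambda I)^{-1})$, so $w_\lambda$ converges in law to $w_1$ as $\lambda\to0$. By the portmanteau theorem, the left side is at least $\mathbb P\{L_0(w_1)>2t\}$.

Finally, (5) gives $L\le L_0(w_1)+L_0(w_2)$. Lemma 2 then implies $\Psi(4t)\le2\,\mathbb P\{L_0(w_1)>2t\}$. ∎

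### B.2 Proof of Proposition 2

Gaussian integration and Jensen's inequality give

$$
1-\mathbb E[L\mid X]=\mathbb E_x\frac1{1+x^\top S^{-1}x}\ge\frac1{1+\mathscr V}.
$$

It therefore suffices to bound $\mathbb P\{\mathbb E[L\mid X]\le t\}$. We use a standard comparison for log-concave tails (see [4]).

The distribution function $F$ of $L$ is log-concave, because the Beta density is. With $h=F'(t)/F(t)>0$, we have $F(z)\le F(t)e^{h(z-t)}$ for all $z$. Set $a=t+1/h$. By the inequalities of Markov and Jensen,

$$
\mathbb P\{\mathbb E[L\mid X]\le t\}\le h\,\mathbb E(a-L)_+=h\int_{-\infty}^aF(z)\,dz\le eF(t).
$$

Since $F(t)=1-\Psi(t)$, the result follows. ∎

## Appendix C. Uniform inequalities

### C.1 Proof of Theorem 2

Condition on $X$, and regard $L$ as a function of the standard Gaussian matrix $\Gamma=[\varepsilon,\varepsilon']/\tau$. Fix $\theta$ and put $A=[\sqrt2X\theta,0]$. A Gaussian change of variables and Jensen's inequality give

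$$
\mathbb E_\Gamma e^{sL(\Gamma)}
=\mathbb E_\Gamma e^{sL(\Gamma+A)-\langle A,\Gamma\rangle-\|A\|_F^2/2}
\ge\exp\{s\,\mathbb E_\Gamma L(\Gamma+A)-\|X\theta\|^2\}.
$$

After the shift, the two errors at $x\in V$ are independent normal variables. Their means are $\sqrt2\,\theta^\top x$ and $0$, and their variance is $\nu=x^\top S^\dagger x$. The mean of $e^{-\|W^\top x\|^2/2}$ therefore becomes

$$
\frac1{1+\nu}\exp\Big\{-\frac{(\theta^\top x)^2}{1+\nu}\Big\}\le\frac1{1+\nu+(\theta^\top x)^2}\le\frac1{1+(\theta^\top x)^2}. \tag{6}
$$

Points outside $V$ have loss one. Thus $\mathbb E_\Gamma L(\Gamma+A)\ge G(\theta)$. Since $\theta$ was arbitrary,

$$
\exp\sup_\theta\{sG(\theta)-\|X\theta\|^2\}\le\mathbb E[e^{sL}\mid X].
$$

Taking expectations and applying Lemma 2 proves the upper bound.

For the reverse inequality, use $P_T$, $B$ and $v$ from A.3, and take $\theta=e^{T(B-\eta)}v$ with $\eta>0$. As $T\to\infty$, we have $\|X\theta\|^2\le ne^{-2T\eta}\to0$ and $G(\theta)\to(B-\eta)_+$. Apply Fatou's lemma and let $\eta\to0$.

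To obtain (4), note that

$$
\mathbb EB^k=\prod_{j<k}\frac{d+j}{n+1+j}\le n^{-k}\prod_{j<k}(d+j).
$$

Summing the exponential series gives $\mathbb Ee^{\alpha nB}\le(1-\alpha)^{-d}$, and Markov's inequality gives (4). If $n<d$, then (4) holds deterministically because $G\le1$. ∎

### C.2 Proof of Theorem 3

First suppose that the space has finite dimension. For a sample of size $m$, put

$$
\tilde D_m=\det(I+S_m/\lambda)=\sum_{I\subseteq[m]}\lambda^{-|I|}q_I.
$$

Given the sample, draw two independent objects. The first is a matrix $W_m$ with two independent $N(0,(S_m+\lambda I)^{-1})$ columns. The second is an integer $J_m$ with conditional probabilities

$$
\mathbb P(J_m=j\mid x_1,\dots,x_m)=\tilde D_m^{-1}\sum_{I\subseteq[m],\,|I|=j}\lambda^{-j}q_I.
$$

The conditional generating function of $J_n$ is $\det(I+zS/\lambda)/\tilde D_n$, so $\mathbb E[J_n\mid X]=\mathrm{df}$. Set $Z_m=\mathbb E_xe^{-\|W_m^\top x\|^2/2}\in(0,1]$.

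As in A.2, the conditional mean of $Z_m^k$ given the sample equals that of $\tilde D_m/\tilde D_{m+k}$. Exchangeability then gives

$$
\mathbb E[Z_m^k\mathbf 1\{J_m=j\}]=\binom mj\,\mathbb E\frac{\lambda^{-j}q_{[j]}}{\tilde D_{m+k}}.
$$

For $j\le m\le n$, the two measures

$$
\binom nj^{-1}\mathbb P(Z_n\in dz,\,J_n=j)\qquad\text{and}\qquad z^{n-m}\binom mj^{-1}\mathbb P(Z_m\in dz,\,J_m=j)
$$

have the same moments, so they are equal. Integrate $z^{m-n}\binom mj$ against both and sum over $j\le m$. With $\binom mj=0$ for $j>m$, this gives

$$
\mathbb E\Big[Z_n^{m-n}\binom m{J_n}\Big/\binom n{J_n}\Big]=1. \tag{7}
$$

Take $m=\lceil n/2\rceil$ and $s=n-m=\lfloor n/2\rfloor$, and define

$$
\Phi=\sup_\theta\{sG(\theta)-\theta^\top(S+\lambda I)\theta\}.
$$

We bound the two conditionally independent factors in (7). For the first, use $Z_n^{-s}\ge e^{s(1-Z_n)}$ and shift the first column of $W_n$ by $\sqrt2\theta$. The argument of C.1, with $\nu=x^\top(S+\lambda I)^{-1}x$ in (6), gives $\mathbb E[Z_n^{-s}\mid X]\ge e^\Phi$.

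For the second factor, if $j\le n/4$, then

$$
\binom mj\Big/\binom nj=\prod_{i<j}\frac{m-i}{n-i}\ge3^{-j}.
$$

By Markov's inequality, $\mathbb P(J_n\le2\,\mathrm{df}\mid X)\ge1/2$. On $\{\mathrm{df}\le n/8\}$, the conditional mean of the second factor is therefore at least $\frac12\,3^{-2\,\mathrm{df}}\ge\frac12e^{-4\,\mathrm{df}}$. Equation (7) yields

$$
\mathbb E[e^{\Phi-4\,\mathrm{df}}\,\mathbf 1\{\mathrm{df}\le n/8\}]\le2.
$$

On the complement, $\Phi\le n/2<4\,\mathrm{df}$, so that event contributes at most one.

In infinite dimension, project the covariates onto the first $N$ vectors of an orthonormal basis and let $N\to\infty$. The Gram matrix converges, and hence so does $\mathrm{df}$. For each $\theta$, the objective evaluated at the projection of $\theta$ converges to its value at $\theta$. Thus $\Phi$ is at most the limit inferior of its projected versions, and Fatou's lemma finishes the proof. ∎

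### C.3 Proof of Corollary 1

Let $0\preceq H\preceq I_n$ depend only on $X$, and let $\gamma$ be an independent standard Gaussian vector. Conditionally on $X$,

$$
\mathbb Ee^{\varepsilon^\top H\varepsilon/(4\tau^2)}
=\mathbb Ee^{\gamma^\top H^{1/2}\varepsilon/(\sqrt2\tau)}
\le\mathbb Ee^{\gamma^\top H\gamma/4}
=\det(I-H/2)^{-1/2}\le2^{\operatorname{Tr}(H)/2}.
$$

Hence, with probability at least $1-\delta/2$,

$$
\varepsilon^\top H\varepsilon\le\tau^2\{2\operatorname{Tr}(H)+4\Lambda\}. \tag{8}
$$

In each part we combine (8) with a uniform inequality at failure probability $\delta/2$.

*(a)* Take $H=XS^\dagger X^\top$ and $\theta=(\hat\beta-\beta)/(b\tau)$. Then $\|X\theta\|^2=\varepsilon^\top H\varepsilon/(b\tau)^2$. Using (4), (8) and $-\log(1-\alpha)\le\alpha+\alpha^2/\{2(1-\alpha)\}$,

$$
nR_\ell(\hat f_{\rm LS})\le d+\frac\rho\alpha+\frac{d\alpha}{2(1-\alpha)}.
$$

The deterministic choice $\alpha/(1-\alpha)=\sqrt{2\rho/d}$ gives the claim.

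*(b)* For any $f$, put $z=(f-f_*)/(2M)$. Then

$$
([f]_M-f_*)^2\le4M^2\min(1,z^2)\le8M^2\frac{z^2}{1+z^2}. \tag{9}
$$

Apply (4) to the covariates $(x,f_*(x))\in\mathbb R^{d+1}$, with $\alpha=1/2$ and $\theta=(\hat\beta,-1)/(2M)$. By (9), the risk is at most

$$
\frac4n\sum_i\{\hat f_{\rm LS}(x_i)-f_*(x_i)\}^2+\frac{16M^2(d+1+\Lambda)}n.
$$

By orthogonality, the sum equals $nA_n+\varepsilon^\top H\varepsilon$, with $H$ as in (a). Inequality (8) completes the bound.

*(c)* The case $n=1$ is trivial, since the risk is at most $4M^2$. For $n\ge2$ we have $\lfloor n/2\rfloor\ge n/3$. Take $H=X(S+\lambda I)^{-1}X^\top$, whose trace is $\mathrm{df}$. The estimation error is $w=(S+\lambda I)^{-1}(X^\top\varepsilon-\lambda\beta)$, and

$$
\langle w,(S+\lambda I)w\rangle\le2\varepsilon^\top H\varepsilon+2\lambda\|\beta\|^2.
$$

Apply Theorem 3 and Markov's inequality with $\theta=w/(2M)$, and then use (8) and (9). ∎
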